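# M-QUANTILE PROCESSES WITHOUT ENTROPY CONDITIONS

Claude

*Autonomous unpublished manuscript*

Consider the M-quantiles of a convex kernel with parameter in $\mathbb R^d$, on an open set where the averaged kernel has a continuous nonsingular Hessian. We show that the empirical M-quantile process converges weakly on compact sets, with a uniform Bahadur representation, if at each fixed parameter value the norm $V$ of the subgradient satisfies
$$\int_e^\infty\big(\mathbb E[V^2;V>\lambda]\big)^{1/2}\frac{d\lambda}{\lambda(\log\lambda)^{1/2}}<\infty .$$
A moment of order $2+\varepsilon$ is enough. The Donsker hypothesis of Koltchinskii's theorem and its auxiliary conditions need not be assumed. For $d\ge2$ the tail condition is exact over the class of convex kernels. For every square integrable law that violates it, there is a $C^2$ strongly convex kernel, with gradient dominated by a variable of that law, whose empirical M-quantiles are not locally uniformly root-$n$ consistent. We determine the worst possible rate for each such law. For $d=1$ two moments suffice. With $p>2$ moments and a Hessian that is locally Hölder of order $1/2$, we bound the uniform Bahadur remainder with the optimal power of $n$.

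*Key words and phrases.* M-quantiles, convex kernel, Donsker class, bracketing, Bahadur–Kiefer representation, spatial quantiles.

## 1. Introduction.

Ordinary quantiles, spatial quantiles [Chaudhuri (1996)] and regression quantiles [Koenker and Bassett (1978)] have a common form. Each minimizes an averaged convex function from which a linear term, given by the level of the quantile, has been subtracted. Koltchinskii (1997) ([K]) studied such minimizers under the name of M-quantiles and proved a functional central limit theorem for their empirical versions. We ask how much must be assumed for that theorem, beyond convexity and smoothness of the averaged function. The known results fall into three groups:

1. At a single level, a nonsingular Hessian and a square integrable subgradient suffice for asymptotic normality. See Haberman (1989), Niemiro (1992), Theorem 5.1 of [K] and, for constrained problems, Brunel (2025).
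2. Uniformly in the level, much more has been assumed. Theorem 5.4 of [K] requires the weighted subgradients to form a Donsker class. It also requires strict convexity, a growth condition, a bound on the diameters of the empirical subdifferentials, and the existence of the empirical quantiles. These conditions are checked there for particular kernels, using Vapnik–Chervonenkis (VC) theory. Kato (2009) extended the convexity method to general argmin processes, taking uniform convergence of the criterion in the index as a hypothesis.
3. In stochastic programming, empirical subdifferentials are known to converge uniformly when the averaged function is differentiable [Shapiro and Xu (2007)], but not in general [Tian and Royset (2025)]. Rates have been obtained from VC assumptions [Ruan (2024)] and from definability assumptions [Tian and Royset (2026), Theorem 3.8]. Without such structure, Davis and Drusvyatskiy (2022) obtained the uniform rate $(n^{-1}\log n)^{1/2}$ for the proximal maps of Lipschitz losses.

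We show that the gap between the first two groups is a matter of tails alone, and we find its exact size. Notation not explained here is given in the Appendix.

Let $(\mathbf X,\mathscr A,P)$ be a probability space, and let $P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$. Throughout, the *kernel* $f:\mathbb R^d\times\mathbf X\to\mathbb R$ is convex in $s$ for every $x$ and $P$-integrable in $x$ for every $s$. We fix a subgradient $F(s,x)\in\partial f(s,x)$, measurable in $x$, and put
$$f_P(s):=Pf(s,\cdot),\qquad F_P(s):=PF(s,\cdot),\qquad Z_n:=F_{P_n}-F_P .$$
Our smoothness assumption is condition (i) of Theorem 5.4 in [K]:

**(D)** $F_P$ is continuously differentiable in an open set $S\subset\mathbb R^d$, and $F_P'(s)$ is nonsingular for all $s\in S$.

Under (D), $F_P$ is a diffeomorphism of $S$ onto the open set $T:=F_P(S)$. Its inverse $Q$ is the *M-quantile function*, and $Q(t)$ is the unique minimizer of $f_P-\langle\cdot,t\rangle$. A *version* of the empirical M-quantile function is any map $Q_n$ such that $Q_n(t)$ minimizes $f_{P_n}-\langle\cdot,t\rangle$ whenever a minimizer exists. It need not be measurable. Set
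$$R_n:=Q_n-Q+\operatorname{inv}(F_P'\circ Q)(Z_n\circ Q).$$
Let $\xi_P$ be the centered Gaussian process with the covariance of $s\mapsto F(s,X_1)$. The conclusion of Theorem 5.4 of [K] is
$$\begin{gathered}n^{1/2}(Q_n-Q)\to_{w,\rm loc}-\operatorname{inv}(F_P'\circ Q)(\xi_P\circ Q)\quad\text{in }T,\\ \|R_n\|_K=o_p(n^{-1/2})\quad\text{for every compact }K\subset T.\end{gathered}\tag{1.1}$$

For a random variable $V\ge0$, define
$$\tau_V(\lambda):=\mathbb E[V^2;V>\lambda],\qquad J(V):=\int_e^\infty\frac{\tau_V(\lambda)^{1/2}}{\lambda(\log\lambda)^{1/2}}\,d\lambda .$$
Our main result, Theorem 4.1, states that (1.1) follows from (D) and the pointwise condition
$$J(|F(s,\cdot)|)<\infty\quad\text{for each }s\in S.\tag{1.2}$$
In particular, for a kernel with bounded subgradients, (D) is the only hypothesis. For $d=1$, two moments can replace (1.2). For $d\ge2$ they cannot: a law for a dominating variable guarantees (1.1) for all kernels satisfying (D) if and only if $J$ is finite (Corollary 4.5).

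Section 2 contains the mechanism. The oscillation of a subgradient on a small ball is bounded by an expression that is *linear* in the subgradient, so its mean can be read off from $F_P$. Smoothness of $F_P$ therefore produces brackets. Section 3 gives applications. Section 4 contains the limit theorems, the worst-case rate when $J=\infty$, and the bound on $R_n$. All proofs are in the Appendix.

Several ingredients are borrowed. Bounding a convex remainder by an increment of the subgradient is the device of Niemiro (1992), also used in [K]. Our counterexample builds on the idea of placing many separately switched pieces along a curve, used by Tian and Royset (2025) and by Areces, Duchi and Sommers (2026). In their examples $f_P$ is not smooth and the law of large numbers fails, whereas in ours $f_P$ is quadratic. Its last step is a reduction to an $\ell^1$ norm, as in the Borisov–Durst theorem [see Durst and Dudley (1980)].

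## 2. Oscillation and inversion of subgradients.

Let $e_1,\dots,e_d$ be the canonical basis, and let $\kappa:=2\sqrt d$.

**LEMMA 2.1.** *Let $g:\mathbb R^d\to(-\infty,+\infty]$ be a proper convex function and let $\delta>0$. Suppose that $y_0\in\partial g(s)$ and $y_{\pm i}\in\partial g(s\pm\kappa\delta e_i)$, $1\le i\le d$. Then, for $|u-s|\le\delta$ and $y\in\partial g(u)$,*
$$|y-y_0|\le\kappa\sum_{i=1}^d\big(y_i^{(i)}-y_{-i}^{(i)}\big).$$

For our kernel this gives
$$\sup_{|u-s|\le\delta}|F(u,x)-F(s,x)|\le D_{s,\delta}(x):=\kappa\sum_{i=1}^d\big[F^{(i)}(s+\kappa\delta e_i,x)-F^{(i)}(s-\kappa\delta e_i,x)\big].\tag{2.1}$$
There are no absolute values on the right, so
$$PD_{s,\delta}=\kappa\sum_{i=1}^d\big[F_P^{(i)}(s+\kappa\delta e_i)-F_P^{(i)}(s-\kappa\delta e_i)\big].\tag{2.2}$$
Here are two first consequences. The second is known [Shapiro and Xu (2007)].

**PROPOSITION 2.2.** *Let $C$ be a compact subset of an open set $S$.*

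(i) *There is a finite set $S_0\subset S$ such that $\sup_{s\in C}|F(s,x)|\le(1+2d\kappa)\max_{s\in S_0}|F(s,x)|$ for all $x$.*

(ii) *If $F_P$ is continuous in $S$, then $\|Z_n\|_C=o_p(1)$.*

### 2.1. *Tails and bracketing.*

Write $V_\Lambda:=V\mathbf I_{\{V\le\Lambda\}}$, and define
$$\Gamma_n(V):=\inf_{\Lambda\ge1}\big\{J(V_\Lambda)+n^{1/2}\,\mathbb E[V;V>\Lambda]\big\}.$$

**PROPOSITION 2.3.** (i) *If $J(V)$ and $J(V')$ are finite, so is $J(V\vee V')$. If $J(V)<\infty$ and $0\le V'\le b(1+V)$ for a constant $b$, then $J(V')<\infty$.*

(ii) *$J(V)<\infty$ implies $\mathbb EV^2<\infty$. It holds whenever $\mathbb E[V^2\log V(\log\log V)^{1+\varepsilon};V>3]<\infty$ for some $\varepsilon>0$.*

(iii) *Let $\mathbb EV^2<\infty$. Then $\Gamma_n(V)\le J(V)$ and $\Gamma_n(V)=o((\log n)^{1/2})$. If $J(V)=\infty$, then $\Gamma_n(V)\to\infty$.*

(iv) *Suppose that $\tau_V(\lambda)=(\log\lambda)^{-a}$ for large $\lambda$. Then $\Gamma_n(V)\asymp(\log n)^{(1-a)/2}$ if $0<a<1$, and $\Gamma_n(V)\asymp\log\log n$ if $a=1$.*

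For a class $\mathscr F\subset L_2(P)$, let $N_{[\,]}(\varepsilon;\mathscr F)$ be its bracketing number in $L_2(P)$, and let
$$\mathscr I(a;\mathscr F):=\int_0^a\big(1+\log N_{[\,]}(\varepsilon;\mathscr F)\big)^{1/2}d\varepsilon .$$
We denote by $C^r$ the closed $r$-neighborhood of a set $C$.

**THEOREM 2.4.** *Let $C$ be compact and $r>0$. Suppose that $F_P$ is Hölder continuous of some order $\alpha\in(0,1]$ on $C^r$. Suppose also that $|F(s,x)|\le b(1+V(x))$ for $s\in C^r$ and all $x$, where $PV^2<\infty$. For $1\le\Lambda\le\infty$, let*
$$\mathscr F_\Lambda:=\{F^{(j)}(s,\cdot)\mathbf I_{\{V\le\Lambda\}}:s\in C,\ 1\le j\le d\}.$$
*Then, with a constant $A$ independent of $\Lambda$ and of $a>0$,*
$$\mathscr I(a;\mathscr F_\Lambda)\le A\big(1+a+J(V_\Lambda)\big).$$
*Moreover, $s\mapsto F(s,\cdot)$ is continuous from $C$ into $L_2(P)$.*

### 2.2. *Inversion.*

The next lemma is deterministic. We allow infinite values so that it applies both to $f_{P_n}$ and to its conjugate.

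**LEMMA 2.5.** *Let $C$ be compact and $r>0$. Let $G$ be continuously differentiable in a neighborhood of $C^{2r}$, with $\langle G'(s)v,v\rangle\ge c|v|^2$ for $s\in C^{2r}$, $v\in\mathbb R^d$ and some $c>0$. Let $g$ be a proper convex function that has a subgradient $G(s)+Z(s)$ at each $s\in C^{2r}$. Denote by $\omega(\,\cdot\,;h)$ the modulus of continuity on $C^{2r}$.*

*If $0<h\le r$ and $\|Z\|_{C^{2r}}<ch$, then for each $s\in C$ the set $\partial g^{-1}(G(s))$ is nonempty. Each of its points $q$ satisfies $|q-s|\le h$ and*
$$|q-s+\operatorname{inv}(G'(s))Z(s)|\le c^{-1}\big[(1+d\kappa)\,\omega(Z;h)+h\,\omega(G';h)\big].\tag{2.3}$$

## 3. Applications to spatial and regression quantiles.

The statements of this section follow from Theorem 4.1. In each case only (D) requires attention.

### 3.1. *Arbitrary norms.*

The spatial and regression quantile processes treated in detail in [K] are built on the Euclidean norm, whose algebraic form yields VC classes. We can use any norm.

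**PROPOSITION 3.1.** *Let $N$ be a norm in $\mathbb R^d$. Let $\xi$ have a strictly positive, continuously differentiable density $\varphi$ with $\int|\nabla\varphi|<\infty$.*

(i) *For the kernel $N(s-x)-N(x)$ and the law of $\xi$, condition* (D) *holds with $S=\mathbb R^d$. The set $T$ is the open unit ball of the dual norm, and* (1.1) *holds.*

(ii) *Let $Y=\Theta_0X+\xi$, where $X\in\mathbb R^m$ is independent of $\xi$, $J(|X|)<\infty$, and $\mathbb E\,X\otimes X$ is nonsingular. For the kernel $N(\Theta x-y)-N(y)$, $\Theta\in\mathbb R^{md}$, and the law of $(X,Y)$, both* (D) *and* (1.1) *hold with $S=\mathbb R^{md}$.*

### 3.2. *Set-valued observations.*

Let $\mathbf X$ be the space of nonempty compact convex subsets of $\mathbb R^d$, and let
$$f(s,x):=\operatorname{dist}(s,x)-\operatorname{dist}(0,x).$$
For one-point sets this gives the usual spatial quantiles. Let $F(s,x)$ be the unit vector pointing from the nearest point of $x$ to $s$, with $F(s,x)=0$ if $s\in x$. Since $|F|\le1$, condition (D) alone implies (1.1).

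For $d\ge2$ this kernel has no VC structure. To see this, choose distinct points $s_B$ on a circle, indexed by the subsets $B\subset\{1,\dots,k\}$, and let $x_i$ be the convex hull of $\{s_B:i\in B\}$. Then $F(s_B,x_i)=0$ if and only if $i\in B$.

## 4. Limit theorems for empirical M-quantile functions.

**THEOREM 4.1.** *Suppose that* (D) *and* (1.2) *hold. Then* (1.1) *holds for every version $Q_n$. If $d=1$, condition* (1.2) *can be replaced by $F(s,\cdot)\in L_2(P)$ for each $s\in S$.*

This is the combination of the next two theorems.

**THEOREM 4.2.** *Suppose that $F_P$ is locally Hölder continuous in an open set $S$ and that* (1.2) *holds. Then $n^{1/2}Z_n\to_{w,\rm loc}\xi_P$ in $S$. If $d=1$, condition* (1.2) *can be replaced by $F(s,\cdot)\in L_2(P)$ for each $s\in S$.*

The case $d=1$ of Theorem 4.2 is the classical limit theorem for monotone processes; see van der Vaart and Wellner (1996) ([V-W]), Example 2.11.16.

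**THEOREM 4.3.** *Under* (D), *the following are equivalent:*

(a) *$n^{1/2}Z_n$ converges weakly locally in $S$;*

(b) *$n^{1/2}(Q_n-Q)$ converges weakly locally in $T$ for some version $Q_n$.*

*If they hold, then $F(s,\cdot)\in L_2(P)$ for all $s\in S$, and* (1.1) *holds for every version $Q_n$.*

Condition (iii) of Theorem 5.4 in [K] implies (a), by Theorem 5.3 there. Thus Theorem 4.3 contains that result. It shows that strict convexity and conditions (ii), (iv) and (v) can be deleted from it, and that the local form of (iii) is necessary.

We turn to the sharpness of (1.2). Say that $F$ is *dominated by $V$* in $S$ if $|F(s,x)|\le b(s)(1+V(x))$ for all $s\in S$ and $x\in\mathbf X$, with finite numbers $b(s)$.

**THEOREM 4.4.** (i) *Suppose that* (D) *holds and that $F$ is dominated by $V$ in $S$, where $PV^2<\infty$. Then, for every version $Q_n$ and every compact $K\subset T$,*
$$n^{1/2}\|Q_n-Q\|_K=O_p\big(1+\Gamma_n(V)\big).$$

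(ii) *Let $d\ge2$. Let $\mu$ be a law on $[0,\infty)$ with finite second moment for which $J=\infty$. Then there are a probability space $(\mathbf X,\mathscr A,P)$, a variable $V$ on it with law $\mu$, and a kernel $f$ of class $C^2$ in $s$, such that for all $s$ and $x$,*
$$f''(s,x)\ge\tfrac12\mathbf I_d,\qquad|F(s,x)-s|\le1+V(x),\qquad F_P(s)=s,$$
*and such that, for some $c>0$,*
$$\Pr\Big\{n^{1/2}\sup_{|t|\le2}|Q_n(t)-Q(t)|\ge c\,\Gamma_n(V)\Big\}\to1 .$$

In part (ii), $\Gamma_n(V)\to\infty$, although $Q_n(t)$ is asymptotically normal at each fixed $t$ by Theorem 5.1 of [K]. Together with Theorem 4.1 and Proposition 2.3, this gives the following characterization.

**COROLLARY 4.5.** *Let $d\ge2$, and let $\mu$ be a law on $[0,\infty)$ with finite second moment. Consider all $(P,f,F,S)$ that satisfy* (D) *and for which $F$ is dominated in $S$ by a variable with law $\mu$. The following are equivalent:*

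(a) *$J$ is finite for $\mu$;*

(b) (1.1) *holds for all of them;*

(c) *for all of them, $\|Q_n-Q\|_K=O_p(n^{-1/2})$ for every compact $K\subset T$.*

This is a statement about the whole class. An individual kernel, such as the quadratic kernel of the sample mean, may need only two moments.

Finally we estimate the remainder. Niemiro (1992) gave rates at a single level under an assumption on the $L_2$ increments of $F$, and Koltchinskii (1994) treated spatial quantiles. The following bound is uniform and assumes nothing about the increments of $F(\cdot,x)$.

**THEOREM 4.6.** (i) *Suppose that* (D) *holds, that $F_P'$ is locally Hölder of order $1/2$ in $S$, and that $F(s,\cdot)\in L_p(P)$ for each $s\in S$, where $2<p\le\infty$. Then, for every version $Q_n$ and every compact $K\subset T$,*
$$\|R_n\|_K=O_p\Big(n^{-\frac34+\frac1{4(p-1)}}(\log n)^{1/2}\Big).$$

(ii) *For every $d\ge1$, $2<p<\infty$ and $\varepsilon>0$, there are a kernel satisfying these assumptions and a compact $K\subset T$ for which $\|R_n\|_K$ is not $O_p\big(n^{-\frac34+\frac1{4(p-1)}-\varepsilon}\big)$.*

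**REMARK.** For $p=\infty$ the bound is $n^{-3/4}(\log n)^{1/2}$, and the logarithm is needed too. Let $P$ be uniform on $[0,1]$, and let $F(s,x)=\mathbf I_{\{x\le s\}}+\min(s,0)+\max(s-1,0)$. Then $F_P(s)=s$, and on $[0,1]$ the remainder $R_n$ is that of the uniform quantile process. Its supremum has exactly this order in probability [Kiefer (1970)].

## APPENDIX

### Notation.

We write $|\cdot|$ for the Euclidean norm, $y^{(j)}$ for the $j$th coordinate of $y$, and $\operatorname{inv}$ for the inverse of a matrix. We put $Pg:=\int g\,dP$ and $\|Z\|_C:=\sup_C|Z|$, and $\|\cdot\|_2$ is the norm of $L_2$. The letter $A$ denotes finite constants that do not depend on $n$ and may change from line to line.

The symbols $o_p$ and $O_p$ refer to outer probability. As in [K], $\zeta_n\to_{w,\rm loc}\zeta$ in an open set means that $\zeta$ has continuous paths and that $\zeta_n$ converges weakly to $\zeta$ in $l^\infty(C)$ for every compact subset $C$.

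### Facts on convex functions.

For a proper convex $g$, the set $\partial g^{-1}(t):=\{s:t\in\partial g(s)\}$ consists of the minimizers of $g-\langle\cdot,t\rangle$. The function $g$ is continuous in the interior of the set where it is finite. If $g$ is closed, its conjugate satisfies $\partial g^*=\partial g^{-1}$. See Rockafellar (1970), Theorems 10.1 and 23.5.

Any subgradient $G$ of $g$ satisfies
$$0\le g(s+v)-g(s)-\langle G(s),v\rangle\le\langle G(s+v)-G(s),v\rangle .\tag{A.1}$$
The first inequality, with $v=\pm e_i$, shows that $F(s,\cdot)$ is integrable. It also shows that $F_P$ and $F_{P_n}$ are subgradients of $f_P$ and $f_{P_n}$.

Under (D), (A.1) gives $F_P=\nabla f_P$ in $S$, so $F_P'$ is symmetric and positive definite. Each $s\in S$ is then a strict local minimizer of $f_P-\langle\cdot,F_P(s)\rangle$, and hence its unique global minimizer. So $F_P$ is injective on $S$. The inverse function theorem now gives the properties of $T$ and $Q$ stated in Section 1, with $Q'=\operatorname{inv}(F_P'\circ Q)$.

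### Facts on empirical processes.

The number $N_{[\,]}(\varepsilon;\mathscr F)$ is the least number of brackets $\{g:g_1\le g\le g_2\}$, with $g_1,g_2\in L_2(P)$ and $\|g_2-g_1\|_2\le\varepsilon$, that cover $\mathscr F$. We use three results on classes of measurable functions. In the last two, $A$ is universal.

**(E1)** If $\mathscr I(1;\mathscr F)<\infty$, then $\mathscr F$ is $P$-Donsker [Ossiander (1987)]. The limit process has paths that are uniformly continuous in the $L_2(P)$ metric.

**(E2)** If $\mathscr F$ has a measurable envelope $H$, then $\mathbb E^*\|n^{1/2}(P_n-P)\|_{\mathscr F}\le A\,\mathscr I(\|H\|_2;\mathscr F)$ ([V-W], Theorem 2.14.2).

**(E3)** If $\|g\|_2<\sigma$ and $|g|\le B$ for all $g\in\mathscr F$, then ([V-W], Lemma 3.4.2)
$$\mathbb E^*\|n^{1/2}(P_n-P)\|_{\mathscr F}\le A\,\mathscr I(\sigma;\mathscr F)\Big(1+\frac{B\,\mathscr I(\sigma;\mathscr F)}{\sigma^2n^{1/2}}\Big).$$

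We also use Khinchine's inequality, $\mathbb E|\sum a_i\rho_i|\ge\frac12(\sum a_i^2)^{1/2}$ for independent symmetric signs $\rho_i$. Finally, we use the Efron–Stein inequality $\operatorname{Var}W\le\frac12\sum_i\mathbb E(W-W^i)^2$. Here $W$ is a function of the sample, and $W^i$ is obtained by replacing $X_i$ with an independent copy.

### Proofs of the results.

**PROOF OF LEMMA 2.1.** Let $D$ be the right side of the asserted inequality, and let
$$\psi(v):=g(s+v)-g(s)-\langle y_0,v\rangle .$$
This function is convex and nonnegative. By (A.1), $\psi(\pm\kappa\delta e_i)\le\pm\kappa\delta(y_{\pm i}-y_0)^{(i)}$. Summing these $2d$ inequalities shows that the values $\psi(\pm\kappa\delta e_i)$ add up to at most $\delta D$.

The convex hull of the points $\pm\kappa\delta e_i$ contains the ball of radius $\kappa\delta/\sqrt d=2\delta$ about the origin. Hence $0\le\psi\le\delta D$ on this ball. For every unit vector $v$,
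$$\delta\langle y-y_0,v\rangle\le\psi(u-s+\delta v)-\psi(u-s)\le\delta D.\qquad\square$$

**PROOF OF PROPOSITION 2.2.** Take $\delta$ with $C^{\kappa\delta}\subset S$ and a finite $\delta$-net $\{s_l\}\subset C$ of $C$. By (2.1), part (i) holds with $S_0$ consisting of the points $s_l$ and $s_l\pm\kappa\delta e_i$. Again by (2.1),
$$\|Z_n\|_C\le\max_l\big\{|Z_n(s_l)|+(P_n+P)D_{s_l,\delta}\big\}.$$
The right side is measurable and tends a.s. to $2\max_lPD_{s_l,\delta}$. By (2.2) and the uniform continuity of $F_P$ near $C$, this limit tends to $0$ with $\delta$. $\square$

**PROOF OF PROPOSITION 2.3.** The substitution $\lambda=e^{u^2}$ gives
$$J(V)=2\int_1^\infty\tau_V(e^{u^2})^{1/2}du.\tag{A.2}$$
If $J(V)<\infty$, then $\tau_V$ is finite somewhere, so $\mathbb EV^2<\infty$.

(i) The first assertion follows from $\tau_{V\vee V'}\le\tau_V+\tau_{V'}$. For the second, note that $V'$ is square integrable and that $\tau_{V'}(\lambda)\le4b^2\tau_V(\lambda^{1/2})$ for $\lambda\ge1\vee4b^2$. Now use (A.2).

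(ii) For $k\ge0$ define
$$\lambda_k:=\exp(5\cdot2^k),\qquad\sigma_k^2(V):=\mathbb E[V^2;\lambda_k<V\le\lambda_{k+1}],$$
and let $u_k:=(5\cdot2^k)^{1/2}$. The integrand in (A.2) is at most $\|V\|_2$ on $[1,u_0]$ and at most $\sum_{l\ge k}\sigma_l(V)$ on $[u_k,u_{k+1}]$. Changing the order of summation gives
$$J(V)\le3\|V\|_2+7\sum_{k\ge0}2^{k/2}\sigma_k(V).\tag{A.3}$$
The moment condition implies $\sum_k2^k(k+1)^{1+\varepsilon}\sigma_k^2(V)<\infty$. The series in (A.3) then converges by the Cauchy–Schwarz inequality.

(iii) Letting $\Lambda\to\infty$ gives $\Gamma_n(V)\le J(V)$. Taking $\Lambda=n^{1/2}$ gives, for $n\ge3$,
$$\Gamma_n(V)\le2\int_1^{(\log n)^{1/2}}\tau_V(e^{u^2})^{1/2}du+\tau_V(n^{1/2}),\tag{A.4}$$
which is $o((\log n)^{1/2})$. For each fixed $\Lambda\ge1$, monotonicity of the two terms in the definition gives
$$\Gamma_n(V)\ge\min\{J(V_\Lambda),\,n^{1/2}\mathbb E[V;V>\Lambda]\}.$$
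If $J(V)=\infty$, then $V$ is unbounded, so $\liminf_n\Gamma_n(V)\ge J(V_\Lambda)$. The right side tends to infinity with $\Lambda$ by monotone convergence.

(iv) The upper bounds follow from (A.4). For the lower bounds, suppose first that $\Lambda\ge n^{1/8}$. Then for all $\lambda$ between a fixed constant and $n^{1/16}$,
$$\tau_{V_\Lambda}(\lambda)\ge\tau_V(\lambda)-\tau_V(\lambda^2)=(1-2^{-a})(\log\lambda)^{-a},$$
and (A.2) gives the required bound on $J(V_\Lambda)$. If $\Lambda<n^{1/8}$, then
$$n^{1/2}\mathbb E[V;V>\Lambda]\ge n^{1/4}\big[\tau_V(n^{1/8})-\tau_V(n^{1/4})\big],$$
which is of larger order. $\square$

**PROOF OF THEOREM 2.4.** Let $s\in C$ and $\delta\le r/\kappa$. We have $0\le D_{s,\delta}\le A(1+V)$, and $PD_{s,\delta}\le A\delta^\alpha$ by (2.2). Splitting according to whether $V\le\lambda$, we get, for all $\lambda\ge1$,
$$P\big(D_{s,\delta}^2\mathbf I_{\{V\le\Lambda\}}\big)\le A\big(\lambda\delta^\alpha+\tau_{V_\Lambda}(\lambda)\big).\tag{A.5}$$
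With $\Lambda=\infty$ and $\lambda=\delta^{-\alpha/2}$, this and (2.1) prove the continuity in $L_2(P)$.

For $k\ge1$ let $\delta_k:=(r/\kappa)e^{-2k^2/\alpha}$. Take a $\delta_k$-net of $C$, contained in $C$, with at most $A\delta_k^{-d}$ points. By (2.1), the brackets with endpoints
$$\big(F^{(j)}(s,\cdot)\pm D_{s,\delta_k}\big)\mathbf I_{\{V\le\Lambda\}},\qquad s\text{ in the net},\quad1\le j\le d,$$
cover $\mathscr F_\Lambda$. By (A.5) with $\lambda=e^{k^2}$, their sizes are at most
$$\varepsilon_k:=A\big(e^{-k^2/2}+\tau_{V_\Lambda}(e^{k^2})^{1/2}\big).$$
This sequence decreases to $0$. Therefore, for every $\varepsilon>0$,
$$\big(1+\log N_{[\,]}(\varepsilon;\mathscr F_\Lambda)\big)^{1/2}\le A\min\{k:\varepsilon_k\le\varepsilon\}=A\Big(1+\sum_{k\ge1}\mathbf I_{\{\varepsilon<\varepsilon_k\}}\Big).$$
Integration gives $\mathscr I(a;\mathscr F_\Lambda)\le A(a+\sum_k\varepsilon_k)$. By (A.2), $\sum_k\varepsilon_k\le A(1+\|V\|_2+J(V_\Lambda))$. $\square$

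**PROOF OF LEMMA 2.5.** Let $t:=G(s)$ and $g_t:=g-\langle\cdot,t\rangle$. For $|v|=h$,
$$\langle G(s+v)+Z(s+v)-t,v\rangle\ge ch^2-h\|Z\|_{C^{2r}}>0 .$$
By the subgradient inequality, $g_t(s+av)>g_t(s+v)$ for all $a>1$. Since $g_t$ is continuous on the closed ball of radius $h$ about $s$, it has global minimizers, and all of them lie in this ball.

Let $q$ be one of them, so that $t\in\partial g(q)$. Apply Lemma 2.1 with center $q$, $u=q$, $y=t$ and $2\kappa\delta\le h$. It gives
$$|t-G(q)-Z(q)|\le\kappa\sum_i\big[G^{(i)}(q+\kappa\delta e_i)-G^{(i)}(q-\kappa\delta e_i)\big]+d\kappa\,\omega(Z;h).$$
The sum tends to $0$ with $\delta$, so $|t-G(q)-Z(q)|\le d\kappa\,\omega(Z;h)$. Now write
$$G'(s)(q-s)+Z(s)=\big[G'(s)(q-s)-G(q)+G(s)\big]+\big[G(q)+Z(q)-t\big]+\big[Z(s)-Z(q)\big].$$
The three terms have norms at most $h\,\omega(G';h)$, $d\kappa\,\omega(Z;h)$ and $\omega(Z;h)$. Since $\|\operatorname{inv}(G'(s))\|\le c^{-1}$, we obtain (2.3). $\square$

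**PROOF OF THEOREM 4.2.** Let $C\subset S$ be compact, and choose $r$ with $C^r\subset S$. Apply Proposition 2.2(i) to $C^r$, and set $V:=\max_{s\in S_0}|F(s,\cdot)|$. By (1.2) and Proposition 2.3(i), $J(V)<\infty$. Theorem 2.4 with $\Lambda=\infty$ and (E1) show that $\mathscr F_\infty$ is $P$-Donsker. Thus $n^{1/2}Z_n$ converges weakly to $\xi_P$ in $l^\infty(C)$.

The limit has continuous paths on $C$ because $s\mapsto F(s,\cdot)$ is continuous in $L_2(P)$. Exhausting $S$ by compact sets gives a version of $\xi_P$ that is continuous in $S$.

Now let $d=1$, and assume only square integrability. For $[a,b]\subset S$, put
$$H:=F(b,\cdot)-F(a,\cdot),\qquad\Psi(s):=P\big[H\,(F(s,\cdot)-F(a,\cdot))\big].$$
By monotonicity, $P|F(s',\cdot)-F(s,\cdot)|=|F_P(s')-F_P(s)|$. Hence $\Psi$ is continuous on $[a,b]$ by dominated convergence. For $a\le s\le s'\le b$,
$$\|F(s',\cdot)-F(s,\cdot)\|_2^2\le\Psi(s')-\Psi(s).$$
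This gives continuity in $L_2(P)$. Dividing the range of $\Psi$ into pieces of length at most $\varepsilon^2$, we cover $\{F(s,\cdot):a\le s\le b\}$ by at most $1+\varepsilon^{-2}PH^2$ brackets of size at most $\varepsilon$. Finitely many such intervals cover $C$, so (E1) applies as before. $\square$

**PROOF OF THEOREM 4.3.** We begin with an observation. Suppose that $n^{1/2}\zeta_n$ converges weakly in $l^\infty(C')$, with $C'$ compact, to a process with continuous paths. The norm and the modulus $\omega(\,\cdot\,;h)$ are continuous functionals on $l^\infty(C')$. The portmanteau theorem therefore gives
$$\|\zeta_n\|_{C'}=O_p(n^{-1/2}),\qquad\omega(\zeta_n;h_n)=o_p(n^{-1/2})\quad\text{whenever }h_n\to0.\tag{A.6}$$

Assume (a). By the converse of the classical central limit theorem, $F(s,\cdot)\in L_2(P)$ for $s\in S$, and so the limit is $\xi_P$. Let $K\subset T$ be compact, let $C:=Q(K)$, and choose $r$ with $C^{2r}\subset S$. Apply Lemma 2.5 with
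$$G=F_P,\qquad g=f_{P_n},\qquad Z=Z_n,\qquad h=an^{-1/2}.$$
By (A.6), the upper limit of the outer probability that its hypothesis fails tends to $0$ as $a\to\infty$. For each fixed $a$, the right side of (2.3) is $o_p(n^{-1/2})$. Hence $\|R_n\|_K=o_p(n^{-1/2})$ for every version $Q_n$. The weak convergence in (1.1), and with it (b), follows from the continuous mapping theorem and Slutsky's lemma.

Assume (b). Let $C\subset S$ be compact, let $K:=F_P(C)$, and choose $r$ with $K^{2r}\subset T$. Apply Proposition 2.2(ii) and the existence part of Lemma 2.5 around the compact set $Q(K^{2r})$. They show that, outside a set of outer probability tending to $0$, empirical quantiles exist at all levels $t\in K^{2r}$. In that case $Q_n(t)\in\partial f_{P_n}^*(t)$ for all $t\in K^{2r}$.

We may therefore apply Lemma 2.5 on $K$, with
$$G=Q,\qquad g=f_{P_n}^*,\qquad Z=Q_n-Q,\qquad h=an^{-1/2}.$$
For $s\in C$ and $t=F_P(s)$, the set $\partial g^{-1}(G(t))=\partial f_{P_n}(s)$ contains $F_{P_n}(s)$. Using (A.6) as before, we obtain
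$$\sup_{s\in C}\big|Z_n(s)+F_P'(s)(Q_n-Q)(F_P(s))\big|=o_p(n^{-1/2}).$$
This implies (a). $\square$

**PROOF OF THEOREM 4.1.** Under (D), $F_P$ is locally Lipschitz in $S$. Theorem 4.2 gives statement (a) of Theorem 4.3, and hence (1.1). $\square$

**PROOF OF THEOREM 4.4(i).** Let $C:=Q(K)$, and choose $r$ with $C^{3r}\subset S$. By Proposition 2.2(i), $|F(s,\cdot)|\le b(1+V)$ for $s\in C^{3r}$, with a single constant $b$. Split $F$ according to whether $V\le\Lambda$. To the first part apply Theorem 2.4 on $C^{2r}$ and (E2). Bound the second part by $2bV\mathbf I_{\{V>\Lambda\}}$. For every $\Lambda\ge1$ this gives
$$\mathbb E^*\,n^{1/2}\|Z_n\|_{C^{2r}}\le A\big(1+J(V_\Lambda)\big)+4b\,n^{1/2}\mathbb E[V;V>\Lambda].$$
So the left side is at most $A(1+\Gamma_n(V))$. Now apply Lemma 2.5 with $h=an^{-1/2}(1+\Gamma_n(V))$ and $a$ large. This $h$ tends to $0$ by Proposition 2.3(iii). $\square$

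**PROOF OF THEOREM 4.4(ii).** *Step 1. Convex functions whose gradients record digits.* For $\beta\in\{-1,1\}^{\mathbb N}$, let
$$\theta(\beta):=\sum_{i\ge1}(1+\beta_i)3^{-i},\qquad s(\beta):=\big(\theta(\beta),-\theta(\beta)^2,0,\dots,0\big).$$
The numbers $\theta(\beta)$ form the Cantor set, and $|s(\beta)|\le\sqrt2$.

A word $\nu\in\{-1,1\}^j$ determines an interval of length $3^{-j}$ at the $j$th stage of the Cantor construction. Let $\theta_\nu$ be its midpoint. Then $|\theta(\beta)-\theta_\nu|\le\frac12 3^{-j}$ if $\beta$ begins with $\nu$, and $|\theta(\beta)-\theta_\nu|\ge\frac32 3^{-j}$ otherwise. Define the affine functions
$$\ell_\nu(s):=s^{(2)}+2\theta_\nu s^{(1)}-\theta_\nu^2+9^{-j}.$$
The value $\ell_\nu(s(\beta))=9^{-j}-(\theta(\beta)-\theta_\nu)^2$ is at least $\frac34 9^{-j}$ in the first case and at most $-\frac54 9^{-j}$ in the second. Since $|\nabla\ell_\nu|\le\sqrt5<3$, each $\ell_\nu$ keeps its sign on the ball of radius $9^{-j}/4$ about $s(\beta)$.

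For $j\ge1$ and $\rho=\pm1$, consider the convex function
$$\max\big(0,\ \max\{\ell_\nu:\nu\in\{-1,1\}^j,\ \nu_j=\rho\}\big).$$
On the ball just described it equals $\ell_{(\beta_1,\dots,\beta_j)}$ if $\beta_j=\rho$, and $0$ otherwise. Fix a smooth probability density supported in the unit ball, and rescale it to radius $9^{-j}/4$. Let $g_{j,\rho}$ be the convolution of the displayed function with this density. Then $g_{j,\rho}$ is smooth and convex, and
$$|g_{j,\rho}(0)|\le A,\qquad|\nabla g_{j,\rho}|\le3,\qquad\|g_{j,\rho}''\|\le A\,9^j,\qquad(\nabla g_{j,\rho})^{(2)}(s(\beta))=\mathbf I_{\{\beta_j=\rho\}},\tag{A.7}$$
where $A$ does not depend on $j$. Put $g_{0,\rho}:=0$.

*Step 2. The kernel.* Let $m:(0,1)\to[0,\infty)$ be nonincreasing, with law $\mu$ under Lebesgue measure. An observation is $x=(u,j,\rho)$, where $u$ is uniform on $(0,1)$, and $V(x):=m(u)$.

Recall that $\lambda_k=\exp(5\cdot2^k)$. Given $u$, the index $j$ is uniform on
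$$I_k:=\{2^k,\dots,2^{k+1}-1\}\quad\text{if }\lambda_k<m(u)\le\lambda_{k+1},$$
and $j=0$ if $m(u)\le\lambda_0$. The sign $\rho$ is symmetric and independent of $(u,j)$. We take $\mathbf X$ to be the set of triples that can arise in this way.

If $j\in I_k$, then $9^j\le81^{2^k}\le\lambda_k<V$. Thus $V\|g_{j,\rho}''\|\le AV^2$ on $\mathbf X$. By dominated convergence, $\bar g(s):=\mathbb E[Vg_{j,\rho}(s)]$ is of class $C^2$, with bounded gradient and bounded Hessian. Define
$$f(s,x):=\tfrac12|s|^2+\gamma\big(V(x)g_{j,\rho}(s)-\bar g(s)\big).$$
For a sufficiently small $\gamma>0$, this kernel has the three properties stated in the theorem. In particular, $f_{P_n}$ is strongly convex and $Q_n=F_{P_n}^{-1}$.

*Step 3. Reduction to an $\ell^1$ norm.* Write the observations as $X_i=(u_i,j_i,\rho_i)$, and set
$$U_j:=n^{-1/2}\sum_{i=1}^nV(X_i)\rho_i\mathbf I_{\{j_i=j\}},\qquad W_n:=\sum_{j\ge1}|U_j| .$$
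By (A.7) and the symmetry of $\rho$,
$$n^{1/2}\big[Z_n^{(2)}(s(\beta))-Z_n^{(2)}(s(-\beta))\big]=\gamma\sum_{j\ge1}\beta_jU_j .$$
Choosing $\beta_j$ to be the sign of $U_j$ shows that $n^{1/2}\sup_\beta|Z_n(s(\beta))|\ge\gamma W_n/2$.

At the level $t=F_{P_n}(s(\beta))=s(\beta)+Z_n(s(\beta))$, we have $Q_n(t)-Q(t)=-Z_n(s(\beta))$. By Proposition 2.2(ii), with probability tending to $1$ all these levels satisfy $|t|\le2$. In that case
$$n^{1/2}\sup_{|t|\le2}|Q_n(t)-Q(t)|\ge\gamma W_n/2 .$$

Replacing $X_i$ by $X_i'$ changes $W_n$ by at most $n^{-1/2}(V(X_i)+V(X_i'))$. Hence $\operatorname{Var}W_n\le2\mathbb EV^2$ by the Efron–Stein inequality. By Khinchine's inequality,
$$2\,\mathbb EW_n\ge L_n:=\sum_{j\ge1}\mathbb EY_j^{1/2},\qquad Y_j:=n^{-1}\sum_{i=1}^nV(X_i)^2\mathbf I_{\{j_i=j\}} .$$
Since $\Gamma_n(V)\to\infty$, Chebyshev's inequality will finish the proof once we show that, for large $n$,
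$$\Gamma_n(V)\le A(1+L_n).\tag{A.8}$$

*Step 4. Proof of* (A.8). Let
$$\pi_n:=\frac{\log n}n,\qquad\Lambda:=m(\pi_n),\qquad b_n:=n^{1/2}\int_0^{\pi_n}m(u)\,du .$$
The variable $V$ is unbounded, and $\pi_n\Lambda^2\le\mathbb EV^2$. So $1\le\Lambda\le n^{1/2}$ for large $n$. Since $m$ is nonincreasing,
$$n^{-1/2}\Lambda\log n\le b_n,\qquad n^{1/2}\mathbb E[V;V>\Lambda]\le b_n.\tag{A.9}$$

We first use the observations with $V\le\Lambda$. Let $Y_j'\le Y_j$ be defined like $Y_j$, with $V_\Lambda$ in place of $V$. For $j\in I_k$, its mean is $v_j=2^{-k}\sigma_k^2(V_\Lambda)$ and its variance is at most $\Lambda^2v_j/n$. If $v_j>0$, then
$$\mathbb E\big|(Y_j')^{1/2}-v_j^{1/2}\big|\le v_j^{-1/2}\,\mathbb E|Y_j'-v_j|\le n^{-1/2}\Lambda .$$
Moreover, $v_j>0$ forces $\lambda_k<\Lambda$, and hence $j<2^{k+1}\le\log n$. Summing over these $j$ and using (A.9) and (A.3), we get
$$L_n\ge\sum_k2^{k/2}\sigma_k(V_\Lambda)-b_n\ge\tfrac17\big(J(V_\Lambda)-3\|V\|_2\big)-b_n.\tag{A.10}$$

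Next we use the largest observations. Let $E_j$ be the set of $x$ with index $j$, $u<\pi_n$ and $V(x)>n^{1/4}$. For large $n$, $E_0$ is empty. If $j\in I_k$ and $E_j$ is nonempty, then $\lambda_{k+1}>n^{1/4}$, so $2^k>(\log n)/40$. Therefore $P(E_j)\le2^{-k}\pi_n\le40/n$.

On the event that $X_i$ is the only observation in $E_j$, we have $Y_j^{1/2}\ge n^{-1/2}V(X_i)$. For fixed $j$ these $n$ events are disjoint. Hence, for large $n$,
$$L_n\ge n^{1/2}\Big(1-\frac{40}n\Big)^{n-1}\sum_j\mathbb E[V;E_j]\ge e^{-41}\big(b_n-n^{3/4}\pi_n\big).$$
Since $n^{3/4}\pi_n\to0$, this gives $b_n\le A(1+L_n)$. Then (A.10) gives $J(V_\Lambda)\le A(1+L_n)$. By (A.9), $\Gamma_n(V)\le J(V_\Lambda)+b_n$, which proves (A.8). $\square$

**PROOF OF THEOREM 4.6.** Let $\chi:=(p-2)/(p-1)$, with $\chi:=1$ if $p=\infty$. The exponent of $n$ in part (i) is $-1/2-\chi/4$.

(i) Let $C:=Q(K)$, and choose $r$ with $C^{3r}\subset S$. By Proposition 2.3(ii) and Theorem 4.2, $\|Z_n\|_{C^{2r}}=O_p(n^{-1/2})$. We can thus use Lemma 2.5 with $h=an^{-1/2}$, as in the proof of Theorem 4.3. Since $h\,\omega(F_P';h)\le An^{-3/4}$, it suffices to prove, for fixed $a$, that
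$$n^{1/2}\omega(Z_n;h)=O_p\big(n^{-\chi/4}(\log n)^{1/2}\big).\tag{A.11}$$

By Proposition 2.2(i), $|F(s,\cdot)|\le V$ for all $s\in C^{3r}$, with some $V\in L_p(P)$. For $s\in C^{2r}$ and $\delta\le r/\kappa$, Hölder's inequality and (2.2) give
$$PD_{s,\delta}^2\le(PD_{s,\delta})^{\chi}(PD_{s,\delta}^p)^{1-\chi}\le A\delta^\chi .$$
For $p=\infty$ the final bound is immediate from (2.2).

Let $\Lambda:=n^{1/p}$ if $p<\infty$, and $\Lambda:=1+\|V\|_\infty$ otherwise. Consider the class
$$\mathscr G:=\big\{(F^{(j)}(s,\cdot)-F^{(j)}(s',\cdot))\mathbf I_{\{V\le\Lambda\}}:s,s'\in C^{2r},\ |s-s'|\le h,\ 1\le j\le d\big\}.$$
Its members are bounded by $2\Lambda$. By (2.1), for large $n$ their $L_2$ norms are less than $\sigma:=An^{-\chi/4}$. Taking differences of the brackets supplied by (2.1) gives $N_{[\,]}(\varepsilon;\mathscr G)\le A\varepsilon^{-4d/\chi}$ for $\varepsilon\le1$. Hence $\mathscr I(\sigma;\mathscr G)\le A\sigma(\log n)^{1/2}$, and (E3) yields
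$$\mathbb E^*\|n^{1/2}(P_n-P)\|_{\mathscr G}\le A\big(n^{-\chi/4}(\log n)^{1/2}+n^{-1/2}\Lambda\log n\big).$$

For $p=\infty$ the truncation has no effect. For $p<\infty$ it is controlled by
$$\Pr\Big\{\max_{i\le n}V(X_i)>\Lambda\Big\}\le\mathbb E[V^p;V>\Lambda]\to0,\qquad n^{1/2}\mathbb E[V;V>\Lambda]\le An^{-1/2}\Lambda .$$
Finally, $1/2-1/p>\chi/4$ for $p>2$, so $n^{-1/2}\Lambda\log n=o(n^{-\chi/4})$. This proves (A.11).

(ii) It is enough to treat $d=1$, since one can add half the squares of further coordinates to the kernel. Take $q\in(p,2p-2)$, and put $\chi':=(q-2)/(p-1)<2$. Let $x=(V,U,\rho)$ have independent components, where $\Pr\{V>\lambda\}=\lambda^{-q}$ for $\lambda\ge1$, $U$ is uniform on $(0,1)$, and $\rho$ is a symmetric sign. Let
$$\zeta_s:=V\mathbf I_{\{U\le sV^{p-1}\}}.$$
The function $s\mapsto P\zeta_s$ is Lipschitz with constant $\mathbb EV^p$. So, with $\gamma:=1/(2\mathbb EV^p)$, the function
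$$F(s,x):=s+\rho+\gamma(\zeta_s-P\zeta_s)$$
is strictly increasing in $s$. It is a subgradient of the kernel $\int_0^sF(u,x)\,du$. Since $F_P(s)=s$ and $q>p$, the assumptions of part (i) hold with $S=\mathbb R$.

Let $h:=n^{-1/2}$ and $v_n:=\operatorname{Var}\zeta_h$. Then $v_n\to0$, and for large $n$,
$$v_n\ge\mathbb E[V^2;V>h^{-1/(p-1)}]-Ah^2=\frac q{q-2}h^{\chi'}-Ah^2\ge n^{-\chi'/2}.$$
In particular $nv_n\to\infty$. For each $\eta>0$,
$$v_n^{-1}\mathbb E[V^2;V>\eta(nv_n)^{1/2}]\le A\,n^{1-q/2}v_n^{-q/2}\le A\,n^{\frac{q-2}2\left(\frac q{2p-2}-1\right)}\to0 .$$
Since $0\le\zeta_h\le V$ and $P\zeta_h\to0$, Lindeberg's condition holds. Thus, with $\Delta_n:=(P_n-P)\zeta_h$, the variable $(n/v_n)^{1/2}\Delta_n$ is asymptotically standard normal. In particular, $\Delta_n=o_p(n^{-1/2})$.

The level $t_n:=F_{P_n}(h)=h+P_n\rho+\gamma\Delta_n$ therefore lies in $[-1,0]$ with probability tending to a positive limit. On that event, $Q_n(t_n)=h$ and $Z_n(t_n)=P_n\rho$, so $R_n(t_n)=-\gamma\Delta_n$. Hence, for a sufficiently small $c>0$,
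$$\liminf_n\Pr\big\{t_n\in[-1,0],\ |R_n(t_n)|\ge c\,n^{-1/2-\chi'/4}\big\}>0 .$$
It remains to choose $q$ so close to $p$ that $\chi'<\chi+4\varepsilon$. $\square$

**PROOF OF PROPOSITION 3.1.** (i) Let $H$ be a Borel subgradient of $N$, and take $F(s,x)=H(s-x)$. Since $H$ is bounded and $\nabla\varphi$ is integrable, $F_P=H*\varphi$ has a bounded continuous derivative.

Fix $s$ and $v\ne0$, and let $\varphi_0$ be a smooth density with compact support. The smooth convex function $N*\varphi_0$ tends to infinity at infinity, so its second derivative in the direction $v$ is positive at some point. After translating $\varphi_0$, we may assume that this point is $s$. For some $c>0$ we have $\varphi\ge c\varphi_0$, so $f_P-c\,N*\varphi_0$ is convex. Hence $\langle F_P'(s)v,v\rangle>0$. This proves (D), and Theorem 4.1 applies.

The open set $T$ lies in the closed dual unit ball, hence in the open one. Conversely, $f_P(s)/N(s)\to1$ as $|s|\to\infty$ by dominated convergence. So $f_P-\langle\cdot,t\rangle$ attains its minimum for every $t$ of dual norm less than $1$, and such a $t$ belongs to $T$.

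(ii) The subgradient $H(\Theta x-y)\otimes x$ is bounded by $A|x|$, so (1.2) holds by Proposition 2.3(i). Its mean is $\mathbb E\,F_P((\Theta-\Theta_0)X)\otimes X$, with $F_P$ as in part (i). By dominated convergence this mean is continuously differentiable in $\Theta$. Its derivative has the quadratic form
$$B\mapsto\mathbb E\big\langle F_P'((\Theta-\Theta_0)X)BX,\,BX\big\rangle .$$
This is positive for $B\ne0$, because $\mathbb E|BX|^2>0$. Theorem 4.1 applies again. $\square$
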